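# Computing Weighted k-Layer Planar Subsets Beyond the Ratio 1 − 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of nets with terminals on the boundary of a channel or switchbox is planar if no two of its nets cross. The k-layer planar subset problem asks for a union of k planar sets with maximum weight. It is a k-cofamily problem when every net meets both edges of a channel, but it is NP-hard in general, and the greedy ratio $1-(1-1/k)^k$ tends to $1-1/e$. In this paper, we give a randomized polynomial time algorithm with expected ratio at least $1-1/e+c$, where $c>0$ is a very small absolute constant. The number $k$ is part of the input, the weights are arbitrary, and a net may have any number of terminals. The same ratio follows for maximum weighted k-colorable induced subgraphs of circle graphs and of polygon-circle graphs given with a model, and for maximum weighted k-page subgraphs with a fixed vertex order.

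## 1. Introduction

Number the terminals on the boundary of a channel or switchbox $1,2,\dots,t$ in cyclic order. The *nets* are pairwise disjoint sets of terminals, and each net $g$ has a positive weight $w(g)$. Two nets *cross* if there are terminals $a<b<a'<b'$ with $a,a'$ in one net and $b,b'$ in the other. A set of nets is *planar* if no two of them cross. In the topological routing model, these are the sets that fit in one layer. A *k-layer planar subset* is a union of $k$ planar sets.

A channel is *crossing* if each net has terminals on both of its edges. Its planar sets are the chains of a poset, so its k-layer planar subsets are k-cofamilies [CoLi91, Co93].

**Theorem 1.1** (Cong and Liu; Cong) In a crossing channel, a maximum weighted k-layer planar subset can be found in polynomial time by a minimum cost flow computation.

Without this assumption the problem is NP-hard, even for $k=2$ [SaLe89, CoLi91]. One may repeatedly remove a heaviest planar set, with the following guarantee [CoHS93].

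**Theorem 1.2** (Cong, Hossain and Sherwani) The greedy algorithm has ratio at least $1-(1-1/k)^k$.

To our knowledge, $1-1/e$ has remained the best ratio valid for all $k$. Greedy treats the problem as an instance of maximum coverage, for which this ratio is optimal unless P = NP [Fe98]. Better results are known in special cases. Agrawal et al. [AgCK24] gave an exact algorithm for two-terminal nets that is polynomial when both $k$ and the number of points needed to pierce the nets' intervals are fixed. DeHaan and Friggstad [DeFr24] gave an approximation scheme when the crossing graph is chordal.

We measure solutions against the following linear program, which has one variable for each planar set $L$, including the empty set:

$$Z=\max\Big\{\sum_L\lambda_Lw(L)\ :\ \lambda\ge0,\quad \sum_L\lambda_L=k,\quad x_g:=\sum_{L\ni g}\lambda_L\le1\ \text{ for all } g\Big\}.\tag{1.1}$$

The value $Z$ is an upper bound on the optimum. For crossing channels it equals the optimum, by the weighted form of Greene's theorem [Co93, Theorem 2.2]. Our main result concerns the general case.

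**Theorem 1.3** There are an absolute constant $c>0$ and a randomized polynomial time algorithm which, given weighted nets and an integer $k\ge1$, finds a k-layer planar subset of expected weight at least $(1-1/e+c)Z$.

The constant is extremely small, so Theorem 1.3 improves on Theorem 1.2 only for very large $k$. Its content is that $1-1/e$ is neither the approximation threshold of the problem nor the integrality ratio of (1.1).

In Section 2, we turn a fractional solution into a branching process that generates planar sets, and we define a number $\Gamma$. When $\Gamma$ is large, Section 3 couples two runs of the process so that they overlap less than independent runs would. When $\Gamma$ is small, much of the weight hangs below long rows of nets placed side by side. Section 4 then takes planar sets apart along these rows, samples the parts with fewer repetitions, and packs them back into layers. Section 5 combines the two cases, and Section 6 gives applications.

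Feige and Vondrák [FeVo06] earlier passed $1-1/e$ for allocation problems by combining several roundings of a program like (1.1). We also borrow four standard devices: antithetic variables [HaMo56], stacks of instructions [DiFu91], long-path decompositions [BeFa04], and shifted thresholds [HoMa85].

## 2. Existence of a Branching Process with Rigid Trees

In this section and the next two, we assume that $k\ge2$ and that we are given an *exact* solution of (1.1), meaning one with $x_g=1$ for every net. Let $W$ be the total weight of the nets.

All intervals are intervals of integers. The *span* of a net is the smallest interval containing it. Its *gaps* are the nonempty intervals strictly between consecutive terminals, and the net is their *owner*. There is also an *outer gap* $\gamma_0=\{1,\dots,t\}$. Fix an order of all gaps by nonincreasing size.

If two nets do not cross, then either their spans are disjoint or one lies in a gap of the other. In a planar set $L$, each net is a *child* of the smallest gap containing it, among $\gamma_0$ and the gaps of nets in $L$. Linking each net to the owner of that gap makes $L$ a rooted tree, with an artificial top vertex that owns $\gamma_0$. A *filling* of $\gamma$ is a set of nets inside $\gamma$ with pairwise disjoint spans. The children of a gap form a filling.

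Let $y(\gamma,g)$ be the sum of $\lambda_L$ over the sets $L$ in which $g$ is a child of $\gamma$. Then $\sum_\gamma y(\gamma,g)=1$. For $\gamma\ne\gamma_0$, the vector $y(\gamma,\cdot)$ gives the marginals of a random filling of $\gamma$. The same holds for $y(\gamma_0,\cdot)/k$.

A net $g$ is *tied* to a gap $\gamma\neq\gamma_0$ if $y(\gamma,g)>3/4$. A net that is tied to no gap is a *root*. Joining each tied net to the owner of its gap partitions the nets into trees, one for each root. Let $M(f)$ be the weight of the tree of the root $f$, so that $\sum_fM(f)=W$. Put $\beta=1/16$.

**Lemma 2.1** For each $\gamma\ne\gamma_0$, there are two random fillings, with marginals $y^R$ and $y^T$, such that

$$\beta y^R+(1-\beta)y^T=y(\gamma,\cdot),\qquad y^R\le2y(\gamma,\cdot),$$

and $y^R(g)=1$ for every net $g$ tied to $\gamma$. Their distributions can be listed in polynomial time.

*Proof.* The nets tied to $\gamma$ have disjoint spans. List them from left to right as $g_1,\dots,g_r$. Take a random filling with marginals $y(\gamma,\cdot)$, and let $A_i$ be the event that it contains $g_1,\dots,g_i$. We show that we can arrange $\Pr(A_r)\ge1/2$. This is clear if $r\le1$.

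Suppose $\Pr(A_i)\ge1/2$, where $1\le i<r$. The filling also contains both $g_i$ and $g_{i+1}$ with probability at least $1/2$. Given that $g_i$ is present, the first event depends only on the part left of $g_i$, and the second only on the part right of $g_i$. Any coupling of these two conditional distributions gives a random filling with the same marginals. We couple them so that the events overlap as much as possible. Then $\Pr(A_{i+1})\ge1/2$.

Let the first filling be the final one conditioned on $A_r$. Then $y^R\le2y(\gamma,\cdot)$. Since $\beta\le1/2$, subtracting $\beta$ times its distribution leaves a nonnegative measure. After normalization, this measure gives the second filling.

Marginal vectors of fillings are exactly the nonnegative vectors whose sum over the spans containing any one position is at most 1, because interval matrices are totally unimodular. Hence suitable $y^R,y^T$ can be found by linear programming and decomposed into polynomially many fillings [GrLS88]. ∎

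We now define the process. Every net it produces has a *type*, R (resident) or T (transient). Each gap $\gamma\ne\gamma_0$ has two *slots*, $(\gamma,R)$ and $(\gamma,T)$, with *flows* $\beta$ and $1-\beta$. These slots use the two fillings of Lemma 2.1. The outer gap has one slot $(\gamma_0,T)$ of flow $k$, which uses a filling with marginals $y(\gamma_0,\cdot)/k$. We write $\varphi_s$ for the flow of slot $s$.

A *card* of a slot is drawn by choosing its random filling and giving types to the nets in it:

(i) Each root is independently resident with probability $\beta$, and transient otherwise.

(ii) A net tied to $\gamma$ is resident if the slot is $(\gamma,R)$, and transient otherwise.

The process starts by drawing a card at $(\gamma_0,T)$. Whenever it produces a net, it draws an independent card for each gap of that net, at the slot of the net's type. The result is a random planar set $L$. The *mass* of an event is $k$ times its probability.

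**Theorem 2.2** The process has the following properties.

(1) Every net is resident with mass $\beta$ and transient with mass $1-\beta$. Slot $s$ is visited with mass $\varphi_s$. A net $g$ is a child of $\gamma$ with mass $y(\gamma,g)$.

(2) If a root is resident, then its whole tree is present, and each tied net in that tree is a child of the gap to which it is tied.

*Proof.* We prove (1) by induction on decreasing span. If it holds for the owners of the gaps containing $g$, then Lemma 2.1 shows that $g$ is a child of $\gamma$ with mass $y(\gamma,g)$. Thus $g$ has total mass 1. If $g$ is a root, its resident mass is $\beta$ by (i). If $g$ is tied to $\gamma$, it is resident exactly when $(\gamma,R)$ is visited, which has mass $\beta$. This last observation also proves (2). ∎

Let $h_g(s)$ be the probability that the process started at slot $s$ produces $g$. Define $h_g(v,R)$ and $h_g(v,T)$ similarly for a start at a net $v$ of the given type, counting $v$ as produced.

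A slot $(\gamma,T)$ is *late* for a root $f\subseteq\gamma$ if the sum of $y(\gamma',f)$ over the gaps $\gamma'$ after $\gamma$ is at most $1/2$.

**Lemma 2.3** A root $f$ is produced by slots late for it with mass at least $7/16$. For each such slot $s$, we have $h_f(s)\le10/11$.

*Proof.* The gaps of the late slots carry at least half of $\sum_\gamma y(\gamma,f)=1$. In each gap, the resident slot carries at most a fraction $2\beta=1/8$ of $y(\gamma,f)$. This proves the first claim.

Let $s=(\gamma,T)$ be late. Its filling contains $f$ with probability at most $(3/4)/(1-\beta)=4/5$ if $\gamma\ne\gamma_0$, and at most $1/k\le1/2$ if $\gamma=\gamma_0$.

If the filling omits $f$, then at most one of its nets, say $v$, can lead to $f$. Whenever $v$ leads to $f$, the net $f$ is a child of a gap after $\gamma$. So this event has mass at most $1/2$. Now either $v$ is a root, whose type is drawn by (i) and whose total mass is 1, or it is transient, which has mass $15/16$. In both cases it leads to $f$ with probability at most $8/15$. Therefore $1-h_f(s)\ge(1/5)(7/15)>1/11$. ∎

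The *candidates* of a card at $s$ are the roots in it for which $s$ is late. If there are any, we *mark* the card with the candidate of largest $M$, breaking ties in a fixed order. The mark does not depend on the choices in (i). The flow of a card is $\varphi_s$ times its probability. Let $\mu_f$ be the total flow of the cards marked $f$, and put

$$\Gamma=\sum_fM(f)\,\mu_f .\tag{2.1}$$

This number can be computed in polynomial time.

## 3. Computing k Layers from Two Coupled Samples

In this section, we treat the case in which $\Gamma$ is a constant fraction of $W$. Fix an integer $D\ge2$. We generate two *samples*, each consisting of $Dk$ independent runs of the process, and then choose $k$ of these $2Dk$ planar sets uniformly without replacement. Dependence is introduced only between the two samples.

### 3.1. One Sample

Place an infinite stack of independent cards at each slot. Process the slots in the order of their gaps. If $N_s$ of the $Dk$ runs visit $s$, they receive the first $N_s$ cards of its stack. The number $N_g$ of runs containing $g$ is binomial with mean $D$, and $N_s$ is binomial with mean $D\varphi_s$.

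For a card $F$ at $s$, let $h_g(F)$ be the probability of producing $g$ from $s$ given that $F$ is drawn. Put $\Delta_g(F)=h_g(F)-h_g(s)$. This has mean zero at each slot; let $\sigma_s^2$ be its variance. Along the gaps containing $g$, the increments telescope:

$$\mathbf 1[g\in L]=\frac1k+\sum_{F\text{ drawn in the run}}\Delta_g(F).$$

They are martingale differences, so

$$\sum_s\varphi_s\sigma_s^2=k\operatorname{Var}\mathbf 1[g\in L]\le1.\tag{3.1}$$

Let the $Q_s$ be Poisson variables with means $D\varphi_s$, independent of each other and of the stacks. Call the first $Q_s$ cards of the stack at $s$ its *front cards*. Let $Y_g$ be the sum of $\Delta_g$ over all front cards. Then $EY_g=0$, and $EY_g^2\le D$ by (3.1).

**Lemma 3.1** $E(N_g-D-Y_g)^2\le\sqrt{32D}$.

*Proof.* The contribution of slot $s$ to $N_g-D-Y_g$ is, up to sign, the sum of $\Delta_g$ over the $|N_s-Q_s|$ cards between positions $N_s$ and $Q_s$. Condition on all the $Q$'s and on the stacks of earlier slots. These determine $N_s$, and the contribution then has mean zero and variance $|N_s-Q_s|\sigma_s^2$. Thus different slots give orthogonal contributions. Since $\varphi_s\ge1/16$,

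$$E|N_s-Q_s|\le\sqrt{2D\varphi_s}\le\varphi_s\sqrt{32D}.$$

The result follows from (3.1). ∎

### 3.2. The Coupling

The front cards form a Poisson process whose intensity is $D$ times the card flows. Conversely, we obtain the same joint distribution by generating this Poisson process first, shuffling the front cards of each slot, and appending fresh independent cards. It therefore suffices to couple two copies of the Poisson process.

Divide the cards into *groups*. For each root $f$ there are two groups, consisting of the cards marked $f$ in which $f$ is resident and transient, respectively. Their flows are $\beta\mu_f$ and $(1-\beta)\mu_f$. The unmarked cards form one more group.

Let $\Phi$ be the quantile function of a Poisson variable of mean 1, and let $U$ be uniform on $[0,1]$. The product $\Phi(U)\Phi(1-U)$ is 1 for $1/e<U<1-1/e$ and is almost surely 0 otherwise. So the covariance of the two factors is $-2/e$. By adding $\lfloor a\rfloor$ independent pairs of this kind and two independent Poisson remainders, we obtain two Poisson variables of any mean $a$ with covariance $-(2/e)\lfloor a\rfloor$.

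Independently for each group, use such a pair for the numbers of its front cards in the two samples. Given these numbers, draw all the cards independently within their groups, in proportion to flow. Each sample then has exactly the distribution of Section 3.1. We distinguish the samples by superscripts.

**Lemma 3.2** If $g$ is in the tree of $f$, then

$$\operatorname{Cov}(N_g^1,N_g^2)\le-\frac{D\mu_f}{16000}+5D^{3/4}.$$

*Proof.* For a group $G$ of positive flow $a_G$, let $\bar\Delta_G$ be the average of $\Delta_g$ over $G$. By construction,

$$\operatorname{Cov}(Y_g^1,Y_g^2)=-\frac2e\sum_G\lfloor Da_G\rfloor\,\bar\Delta_G^2.\tag{3.2}$$

No group contributes positively. Suppose $\mu_f>0$, and let $\bar\Delta_R,\bar\Delta_T$ be the averages in the two groups of $f$.

By Theorem 2.2, $h_g(f,R)=1$. Put $\kappa=1-h_g(f,T)$. The slot has the same distribution in both groups, so $\bar\Delta_R-\bar\Delta_T=\kappa$.

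The event that $L$ contains $g$ but not $f$ has mass $(1-\beta)\kappa$. A slot $s$ that is late for $f$ has flow at least $1-\beta$, and a run that visits $s$ can produce $f$ only from $s$ onward. Hence, by Lemma 2.3,

$$h_g(s)\le h_f(s)+\kappa\le\frac{10}{11}+\kappa.$$

It follows that $\bar\Delta_R\ge1/11-\kappa$, that is, $2\bar\Delta_R-\bar\Delta_T\ge1/11$. By the Cauchy–Schwarz inequality, $\bar\Delta_R^2+\bar\Delta_T^2\ge1/605$. Thus (3.2) gives

$$\operatorname{Cov}(Y_g^1,Y_g^2)\le-\frac{\lfloor D\beta\mu_f\rfloor}{1000}\le-\frac{D\mu_f}{16000}+\frac1{1000}.$$

This also holds when $\mu_f=0$.

Finally, put $J^i=N_g^i-D-Y_g^i$. Then

$$\operatorname{Cov}(N_g^1,N_g^2)=E\,Y_g^1Y_g^2+E\,Y_g^1J^2+E\,J^1(N_g^2-D).$$

By Lemma 3.1 and the Cauchy–Schwarz inequality, each of the last two terms is at most $\sqrt D\,(32D)^{1/4}<2.4D^{3/4}$. ∎

### 3.3. Choosing the Layers

Given $N=N_g^1+N_g^2$, the $k$ chosen sets miss $g$ with probability

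$$\psi(N)=\prod_{i=0}^{k-1}\Big(1-\frac N{2Dk-i}\Big).$$

On the real interval $[0,2Dk]$, each factor has absolute value at most 1, and its derivative has absolute value at most $1/(Dk)$. Therefore $|\psi''|\le D^{-2}$ and $|\psi'''|\le D^{-3}$. Moreover,

$$\psi''(2D)\ge\frac{k(k-1)}{(2Dk)^2}\Big(1-\frac4{3k}\Big)^{k-2}\ge\frac{e^{-4/3}}{8D^2}\ge\frac1{32D^2}.$$

A binomial variable of mean $D$ has fourth central moment at most $4D^2$. Under any coupling of the samples, Minkowski's inequality therefore gives $E|N-2D|^3\le23D^{3/2}$.

If the samples were independent, $E\psi(N)$ would equal $(1-1/k)^k\le1/e$. Expand $\psi$ to second order at $2D$, both for independent samples and for our coupling. The expectations differ only through the covariance and the remainders. By Lemma 3.2,

$$E\psi(N)\le\frac1e+\psi''(2D)\operatorname{Cov}(N_g^1,N_g^2)+8D^{-3/2}\le\frac1e-\frac{\mu_f}{512000\,D}+13D^{-5/4}.$$

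Multiplying by $w(g)$ and summing proves the following.

**Theorem 3.3** For each fixed integer $D\ge2$, given an exact solution with $k\ge2$, we can compute in randomized polynomial time a k-layer planar subset of expected weight at least

$$\Big(1-\frac1e\Big)W+\frac{\Gamma}{512000\,D}-\frac{13W}{D^{5/4}}.$$

## 4. Computing k Layers by Cutting and Repacking

In this section, we treat the case in which $\Gamma$ is small. Put

$$\varepsilon=\frac1{200000},\qquad q=\frac4\varepsilon,\qquad K=2^q,$$

and fix an integer $m$ with $\Lambda:=\frac12+\frac13+\dots+\frac1{m+1}\ge4K/\varepsilon$. We assume throughout that $\Gamma\le W/(100m)$ and $k\ge\varepsilon^{-3}$.

### 4.1. Cutting a Planar Set

Let $L$ be produced by the process. The *height* $H(g)$ of $g\in L$ is the largest weight of a downward path starting at $g$ in the tree of $L$. Among $g$ and its descendants, those whose spans contain a given position lie on one path. Their total weight is therefore at most $H(g)$.

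For each gap, list the heights of its children as $H_1\ge H_2\ge\cdots$, padded with zeros. Since $H(g)-w(g)$ is at most the sum of $H_1$ over the gaps of $g$, summing over $g$ gives

$$\sum_{\text{gaps}}\ \sum_{i\ge2}H_i\le w(L).\tag{4.1}$$

In each gap, choose $j\in\{1,\dots,m\}$ to minimize $(j+1)H_{j+1}$. Then

$$(j+1)H_{j+1}\,\Lambda\le H_2+\dots+H_{m+1}.$$

Call the first $j$ children *anchors* and the others *loose*. If there are loose children, deleting the spans of the anchors from the gap leaves at most $j+1$ intervals. These are the *windows* of the gap, and each has *tolerance* $\tau=H_{j+1}$. Every loose child lies in a window whose tolerance is at least its height. By (4.1),

$$\sum_{g\text{ loose}}H(g)\le w(L),\qquad\sum_{\text{windows}}\tau\le\frac{w(L)}\Lambda.\tag{4.2}$$

We cut the tree of $L$ in two ways. Removing the link above every loose net gives the *pieces*. Removing only the links above loose nets that are roots, in the sense of Section 2, gives the *units*. Each unit is a union of pieces. The piece and the unit containing the artificial top vertex are called *outer*.

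The outer piece has span $\gamma_0$. Every other piece has the span and the height of its top net. The windows of a piece are those of the gaps its vertices own. They contain no terminal of the piece.

### 4.2. Sampling Units

We perform the following independent *trials*.

(i) In each of $k$ trials, run the process and take the outer unit.

(ii) For each root $f$, run the process conditioned on $f\in L$. If $f$ is loose, take the unit with top net $f$. Otherwise take nothing.

Each unit keeps the heights and windows it had in its run. Since $\Pr(f\in L)=1/k$, every quantity $\Psi$ attached to units satisfies

$$E\sum_{\text{units taken}}\Psi=k\,E\sum_{\text{units of }L}\Psi.\tag{4.3}$$

**Lemma 4.1** The union of the units taken has expected weight at least $(1-1/e+1/20000)W$.

*Proof.* Let $\nu_f$ be the mass of the event that the root $f$ is both loose and resident. By Lemma 2.3, $f$ is a resident candidate of a drawn card with mass at least $7\beta/16=7/256$. At most $m$ candidates of a card become anchors, and none has a larger value of $M$ than the mark. Therefore

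$$\sum_fM(f)\nu_f\ge\frac7{256}W-m\Gamma\ge\frac W{60}.$$

By the Cauchy–Schwarz inequality, $\sum_fM(f)\nu_f^2\ge W/3600$.

Let $g$ be in the tree of $f$. By (4.3), the probabilities that the individual trials take $g$ sum to 1. By Theorem 2.2(2), the trial of $f$ takes $g$ with some probability $p\ge\nu_f$. So $g$ is missed with probability at most

$$(1-p)e^{-(1-p)}\le\frac1e\Big(1-\frac{p^2}2\Big)\le\frac1e\Big(1-\frac{\nu_f^2}2\Big).$$

The lemma follows because $7200e<20000$. ∎

### 4.3. Repacking

We pack the pieces taken into $k'=k+\lceil\varepsilon k\rceil$ layers, discarding some copies of nets.

Choose $\theta$ uniformly from $\{0,\dots,q-1\}$, independently of the trials, and put $b_i=2^{qi+\theta}$ for every integer $i$. The *class* of a number $a>0$ is the least $i$ with $a\le b_i$. As $\theta$ varies, $b_{i-1}$ runs through the $q$ largest powers of two below $a$. Hence the class $i$ of $a$ satisfies

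$$b_i<Ka,\qquad E\,b_{i-1}\le\frac{2a}q.\tag{4.4}$$

A window has the class of its tolerance. A piece has the class of its height, and outer pieces have class $\infty$. No window has a larger class than its piece.

For a piece $P$ of class at least $i$, its *footprint* $B_i(P)$ is its span with its windows of class at least $i$ removed. The footprint contains all terminals of $P$.

**Lemma 4.2** For each $i$, the footprints $B_i(P)$ of the pieces from one run are pairwise disjoint.

*Proof.* If the spans of two pieces meet, then one of them, $P'$, lies below the other, $P$. The path from $P$ to $P'$ leaves $P$ through a loose child. This child has height at least that of $P'$, and its span contains that of $P'$. So $P'$ lies in a window of $P$ of class at least $i$. ∎

Give each outer piece its own layer over the whole of $\gamma_0$. We regard this as one *fragment* of the piece. Then process the finite classes of pieces in decreasing order.

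At class $i$, a layer is *blocked* at position $z$ if it carries a fragment containing $z$ of some piece $P$ of higher class with $z\in B_i(P)$. The *jobs* are the maximal intervals of the footprints $B_i(P)$ of the pieces of class $i$. For $z=1,\dots,t$, do the following.

(i) A job that had a layer at $z-1$ and contains $z$ keeps that layer, unless it is blocked at $z$. In that case the job is *interrupted* and loses the layer.

(ii) Jobs that contain $z$ and have no layer are given unblocked, unoccupied layers, as long as any remain.

A fragment of a piece of class $i$ is a maximal interval on which one of its jobs keeps the same layer. A net of a piece is placed on a layer if its span lies in a fragment of that piece on that layer. Otherwise this copy of the net is discarded.

Each layer is planar. Nets of one piece do not cross. Fragments of the same class on the same layer are disjoint. Finally, a placed net of higher class blocks its layer at all of its terminals, so no such terminal lies in the span of a net of lower class on that layer.

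**Lemma 4.3** The discarded copies have expected total weight at most $3\varepsilon W$.

*Proof.* A net in a piece of class $i$ is discarded only if one of the following holds.

(a) Its span contains a window of class $i$ of that piece.

(b) Its job is interrupted at a position in its span.

(c) Its job has no layer at its first terminal.

Among the units taken, let $n_i$ and $\omega_i$ be the numbers of pieces and windows of finite class $i$. Let $I_i$ be the number of interruptions at class $i$. Put

$$A=\sum_ib_in_i,\qquad\Omega=\sum_ib_i\omega_i,\qquad X=\sum_ib_iI_i.$$

In a piece of class $i$, the nets whose spans contain a given position weigh at most $b_i$. Thus (a) and (b) cost at most $\Omega+X$.

There are at most $n_i+\omega_i$ jobs of class $i$, and hence at most $n_i+\omega_i+I_i$ fragments. An interruption occurs when a layer changes from unblocked to blocked. This happens either at the start of a fragment of higher finite class or just after the end of a window of class at least $i$. Each fragment or window causes at most one interruption at class $i$. Hence

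$$I_i\le\sum_{j>i}(n_j+\omega_j+I_j)+\sum_{j\ge i}\omega_j.$$

Multiply by $b_i$ and sum, using $\sum_{i<j}b_i=b_j/(K-1)$. We get $(K-1)X\le A+\Omega+X+K\Omega$, so $X\le2A/K+3\Omega$. By (4.2), (4.3) and (4.4), and since $k\,Ew(L)=W$,

$$E(A/K)\le\frac{2W}q,\qquad E\,\Omega\le\frac{KW}\Lambda.$$

Therefore (a) and (b) cost at most $4W/q+4KW/\Lambda\le2\varepsilon W$ in expectation.

For (c), condition on $\theta$ and on the trial that contains the copy in question. This fixes its class $i$ and its first terminal $z$. If its job has no layer at $z$, then all $k'$ layers are blocked or occupied there. A piece uses at most one layer at $z$. By Lemma 4.2, at least $k'$ other trials must then contain a piece $P$ with $z\in B_i(P)$.

The number of such trials is a sum of independent indicators. Its mean is at most $k$, by Lemma 4.2 and (4.3). Chebyshev's inequality bounds the probability of (c) by $k/(\varepsilon k)^2\le\varepsilon$. The copies taken have expected total weight $W$, so (c) costs at most $\varepsilon W$. ∎

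We now remove duplicate nets and retain the $k$ heaviest layers. Since $k'\le(1+2\varepsilon)k$, this loses weight at most $2\varepsilon W$. The total expected loss is at most $5\varepsilon W=W/40000$. Together with Lemma 4.1, this proves the following.

**Theorem 4.4** Given an exact solution with $k\ge\varepsilon^{-3}$ and $\Gamma\le W/(100m)$, we can compute in randomized polynomial time a k-layer planar subset of expected weight at least $(1-1/e+1/40000)W$.

## 5. Computing a k-Layer Planar Subset in the General Case

In this section, we prove Theorem 1.3. If $\Gamma>W/(100m)$, the gain in Theorem 3.3 exceeds the error term for a sufficiently large constant $D$. Otherwise Theorem 4.4 applies. Hence there is an absolute constant $c_1>0$ such that every exact solution with $k\ge\varepsilon^{-3}$ can be rounded with ratio $1-1/e+c_1$. Put

$$\xi=c_1/8,\qquad k_0=\max(\varepsilon^{-3},4/c_1).$$

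We may assume that $k$ is smaller than the number of nets. A heaviest planar set can be found in polynomial time [Ga00], and this solves the separation problem for the dual of (1.1). The ellipsoid method therefore gives an optimal solution of (1.1) with polynomial support [GrLS88].

*Independent rounding* draws $k$ planar sets from the distribution $\lambda/k$. It covers $g$ with probability $1-(1-x_g/k)^k$. We distinguish three cases.

*Case 1: $k<k_0$.* By concavity, independent rounding has ratio at least

$$1-(1-1/k)^k\ge1-\frac1e+\frac1{8k_0}.$$

*Case 2: the nets with $x_g<1-\xi$ contribute at least $\xi Z$ to $Z=\sum_gw(g)x_g$.* The function $(1-e^{-x})/x$ is convex, and its derivative at 1 is $2/e-1<-1/4$. Thus, for $0\le x\le1$,

$$1-e^{-x}\ge x\Big(1-\frac1e+\frac{1-x}4\Big).$$

Independent rounding therefore has ratio at least $1-1/e+\xi^2/4$.

*Case 3: neither of the above.* Retain only the nets with $x_g\ge1-\xi$. Their weight $W$ is at least $(1-\xi)Z$. Scale $\lambda$ to have total $k^*=\lceil k/(1-\xi)\rceil$, so that each retained net is covered at least once. Delete each net from some of its sets until it is covered exactly once. This requires splitting at most one set per net, and gives an exact solution for $k^*$ layers.

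Round this solution, remove duplicates, and keep the $k$ heaviest layers. Since $k/k^*\ge1-\xi-1/k$, the expected weight is at least

$$\Big(1-\frac1e+c_1\Big)(1-\xi)\Big(1-\xi-\frac1k\Big)Z\ge\Big(1-\frac1e+\frac{c_1}2\Big)Z.$$

All the random choices can be simulated in polynomial time with exponentially small error in total variation. In particular, the conditioning in Section 4.2 is done by repeating a run, which succeeds with probability $1/k$ each time. Taking $c=\frac12\min\{1/(8k_0),\ \xi^2/4,\ c_1/2\}$ absorbs this error and completes the proof of Theorem 1.3. ∎

## 6. Applications

Theorem 1.3 applies directly to multi-layer planar routing in switchboxes and in channels with local nets. In this section, we state it for two graph problems.

### 6.1. The k-Colorable Subgraph Problem in Circle and Polygon-Circle Graphs

Place the terminals on a circle. Two nets cross exactly when their convex hulls meet. The crossing graphs are therefore the polygon-circle graphs, and those of two-terminal nets are the circle graphs. Planar sets correspond to independent sets.

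Thus a maximum weighted k-colorable induced subgraph of a polygon-circle graph, given with a model, can be approximated with expected ratio $1-1/e+c$. For circle graphs the model can be computed from the graph [Sp94].

If the fractional chromatic number is at most $k$, then $Z$ equals the total weight. Every such polygon-circle graph therefore has a k-colorable induced subgraph with at least a fraction $1-1/e+c$ of its weight.

### 6.2. The k-Page Subgraph Problem with Fixed Vertex Order

Given an edge-weighted graph with ordered vertices, this problem asks for a heaviest set of edges that can be drawn without crossings on $k$ pages of a book [JoKu15, AgCK24]. Replace each vertex by consecutive terminals, one for each incident edge, ordered so that these edges do not cross one another. Each edge becomes a two-terminal net, and the edge sets that fit on one page are exactly the planar sets. Theorem 1.3 again gives expected ratio $1-1/e+c$ for all $k$.
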